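# Bounded Synthesis of Data Word Transducers under Bounded Disequality Ambiguity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bounded synthesis problem asks whether a specification over data ω-words is realised by a transducer with a given number of registers. Exibard, Filiot and Reynier proved it undecidable for nondeterministic register automata, and decidable for test-free ones, which never test their input data. We show that tests need not be forbidden. Equality tests can be left unrestricted, as long as the disequality tests have bounded ambiguity. This condition covers test-free, unambiguous and boundedly ambiguous automata.

Given a bound on disequality ambiguity, bounded synthesis is 3ExpTime-complete, also for positive Boolean combinations of such automata and universal register automata. It is in 2ExpTime for a single nondeterministic automaton without disequality tests. The problem becomes undecidable if equality tests are restricted instead of disequality tests, or if the number of registers of the transducer is not bounded. Throughout, data are compared for equality only, and automata do not guess data.

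## Introduction

In reactive synthesis, one is given the admissible interactions between a system and its environment, and looks for a system that produces only such interactions. When the signals carry values from an infinite set, such as client identifiers, an interaction is a *data word*. Specifications are then given by *register automata*, nondeterministic (NRA) or universal (URA), and systems by *register transducers*.

Exibard, Filiot and Reynier [EFR21] proved that synthesis is undecidable for both kinds of automata. In *bounded synthesis*, the number $k$ of registers of the transducer is given, while its number of states remains free. This makes the problem decidable for URA [KMB18, EFR21], but not for NRA, even when $k=1$. The positive result of [EFR21] for nondeterministic specifications concerns *test-free* NRA. These store input data and prescribe which of them to output, but never compare an input with anything. They cannot say that a client has made two requests, or that a client is currently logged in.

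### Contributions

We show that it suffices to limit the nondeterminism of the disequality tests. The *disequality ambiguity* of an NRA is the largest number of accepting runs, on a single word, each of which performs a disequality test against a datum that none of the others has in store at that moment. Let $\mathsf{NRA}_m$ be the class in which this number is at most $m$.

The class $\mathsf{NRA}_0$ contains every NRA without disequality tests, hence every test-free one. The class $\mathsf{NRA}_m$ contains every NRA with at most $m$ accepting runs per word, whatever its tests. Membership in $\mathsf{NRA}_m$ is decidable.

**Main theorem.** *Let $k\ge 1$ be given in unary and $m$ in binary. Realisability by a transducer with $k$ registers is decidable in 3ExpTime for positive Boolean combinations of automata in $\mathsf{URA}$ and $\mathsf{NRA}_m$. For every fixed $k\ge1$, it is 3ExpTime-hard for a single automaton in $\mathsf{NRA}_1$. For a single automaton in $\mathsf{NRA}_0$, it is in 2ExpTime.*

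This class of specifications strictly contains all the classes for which [EFR21] decides bounded synthesis, and even their positive Boolean closure (Example 2.1). We also prove two limits. Unbounded synthesis is undecidable already for $\mathsf{NRA}_0$. Bounded synthesis is undecidable if the roles of equality and disequality are exchanged. Table 1 compares the classes.

| | Test-free NRA | $\mathsf{NRA}_0$ | $\mathsf{NRA}_m$ ($m\ge1$), alone or with URA | NRA |
|---|---|---|---|---|
| Bounded | in 2ExpTime [EFR21] | in 2ExpTime (Thm. 5.4) | 3ExpTime-complete (Thms. 5.3, 5.5) | Undecidable [EFR21] |
| Unbounded | Not treated here | Undecidable (Thm. 3.1) | Undecidable (Thm. 3.1) | Undecidable [EFR21] |

*Table 1. Synthesis from nondeterministic specifications.*

The main technical step is Theorem 4.1. If an automaton in $\mathsf{NRA}_m$ rejects a behaviour of a transducer, then it rejects a behaviour with the same transitions in which boundedly many data are shared between any prefix and the remaining suffix. The bound does not depend on the number of states of the transducer. The difficulty comes from infinite words: obtaining such a behaviour takes infinitely many modifications, and rejection need not survive in the limit.

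### Related Work

Bounded synthesis from URA originates in [KMB18]. It was refined in [KK19] and extended to ordered data in [EFK22]. Constraint LTL specifications are treated in [DFR26]. To our knowledge, the problem has not been solved before for unambiguous NRA, or for NRA with unrestricted equality tests on inputs. In the unbounded setting, [LLPP26] proves undecidability for one-clock timed automata and announces the same for one-register automata.

On finite words, containment is decidable for unambiguous register automata [MQ19, BC21, BKM21]. Automata without disequality tests are studied in [FMU23]. These works do not address synthesis.

We borrow several tools. The reduction to a finite alphabet is the Transfer Theorem of [EFR21], and Theorem 5.4 extends their use of pairwise distinct inputs. Our codes for data words are essentially the symbolic words of session automata [BHLM14]. Applying Ramsey's theorem to summaries of runs goes back to Büchi [Büc62]. The lower bound combines counters used as yardsticks [Sto74] with hidden information [Rei84]. Simulating a counter machine through claims and challenges is also standard; see [EFK21] for ordered data.

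## 1. Data Words and Register Automata

### 1.1. Register Automata

We use the model of [EFR21]. Fix a countably infinite set $\mathcal D$ of *data* and a distinguished datum $d_0$. A *data word* over a finite alphabet $\Sigma$ is a sequence $w=(\sigma_1,d_1)(\sigma_2,d_2)\cdots\in(\Sigma\times\mathcal D)^\omega$. We write $\mathsf{lab}(w)=\sigma_1\sigma_2\cdots$.

A *register automaton* has finitely many states, one of them initial, a priority for each state, a finite set $R$ of registers, and finitely many transitions $(q,\sigma,\phi,X,q')$. Here $X\subseteq R$, and the *test* $\phi$ is built with $\wedge$ and $\vee$ from $\top$, $\bot$ and literals $x^=$, $x^{\neq}$ for $x\in R$. Negations are thus pushed to the literals.

All registers initially contain $d_0$. On reading $(\sigma,d)$, the transition first evaluates $\phi$, where $x^=$ says that $x$ contains $d$ and $x^{\neq}$ that it does not. It then stores $d$ in the registers of $X$. A *configuration* is a state together with the register contents.

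A *run* on $w$ is an infinite sequence of transitions that can be executed on $w$ from the initial configuration. It is *accepting* if the largest priority seen infinitely often is even. An NRA accepts a word if some run on it is accepting. A URA accepts it if all runs on it are.

Shifting priorities turns a URA into an NRA for the complement. NRA are closed under intersection, by passing to Büchi conditions and taking a product, and their emptiness is decidable [KF94, EFR21].

### 1.2. Disequality Ambiguity

A transition *$\neq$-tests* the register $x$ if $x^{\neq}$ occurs in its test.

**Definition 1.1.** A set of runs on the same word is *independent* if, for each run $\rho$ of the set, there are a position $i$ and a register $x$ such that:

1. the $i$-th transition of $\rho$ $\neq$-tests $x$;
2. just before position $i$, the content of $x$ in $\rho$ is in no register of any other run of the set.

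The *disequality ambiguity* of an NRA is the supremum of the sizes of its independent sets of accepting runs. The class $\mathsf{NRA}_m$ consists of the NRA for which it is at most $m$.

**Proposition 1.2.**

1. An NRA without literals $x^{\neq}$ is in $\mathsf{NRA}_0$. An NRA with at most $m$ accepting runs on each word is in $\mathsf{NRA}_m$.
2. If any two runs on the same word agree, at all times, on the contents of all registers that occur in literals $x^{\neq}$, then the NRA is in $\mathsf{NRA}_1$.
3. The union of automata in $\mathsf{NRA}_m$ and $\mathsf{NRA}_{m'}$ is recognised by an automaton of linear size in $\mathsf{NRA}_{m+m'}$.
4. Given an NRA and $m$, membership in $\mathsf{NRA}_m$ is decidable.

*Proof.* Items 1 and 2 follow from the definition. For item 3, take the disjoint union with a new initial state. An independent set of runs splits into one independent set for each component.

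For item 4, take the product of $m+1$ copies. Record in the state which registers are equal, and which copies have already met the condition of Definition 1.1. Accept if all copies meet it and accept. Then test emptiness. ∎

By item 4, the disequality ambiguity can be computed whenever it is finite.

## 2. Synthesis of Register Transducers

A *specification* is a set of data words that alternate between input letters, with labels in $\Sigma_i$, and output letters, with labels in $\Sigma_o$. An NRA specification is *test-free* if its input transitions have the test $\top$, and its output transitions have a test $x^=$ and store nothing. A *positive Boolean combination* of automata is a formula that combines their languages by unions and intersections.

A *register transducer* $T$ has finitely many states and registers, the latter initially containing $d_0$. On an input $(\sigma,d)$, it takes the transition determined by its state, the label $\sigma$, and the set of registers containing $d$. This transition stores $d$ in some registers, and then outputs a label and the content of one register.

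The transducer *realises* $S$ if all the alternating words it produces belong to $S$. We write $\mathsf{RT}$ for the class of register transducers, and $\mathsf{RT}[k]$ for those with at most $k$ registers, where $k\geq1$. The problem $\mathrm{Real}(\mathcal S,\mathcal I)$ asks whether a given specification in $\mathcal S$ is realised by a transducer in $\mathcal I$.

**Example 2.1.** Take the input labels $\mathsf{login}$, $\mathsf{logout}$ and $\mathsf{audit}$. Let $S$ say that there is a first audit $(\mathsf{audit},d)$, and that the last earlier input carrying $d$ exists and is a login. An automaton guesses this login and stores its datum. It checks that the following inputs differ from it until the first audit, which must match. This automaton is unambiguous, so it is in $\mathsf{NRA}_1$.

The language $S$ is not a positive Boolean combination of URA and test-free NRA. Suppose it were one, with $r$ registers in total. Consider a word whose outputs all carry $d_0$, and whose inputs carry pairwise distinct data other than $d_0$ and begin with $r+1$ logins and an audit. This word is not in $S$. Fix a rejecting run of each URA that rejects it. Just before the audit, one of the $r+1$ clients is stored in none of these runs. Put that client in the audit. The chosen runs remain rejecting runs, and the test-free automata keep the same runs. So the combination rejects the new word, although it is in $S$.

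## 3. Undecidability Results

### 3.1. Unbounded Synthesis

We first show that the bound on the registers of the transducer is needed.

**Theorem 3.1.** *$\mathrm{Real}(\mathsf{NRA}_0,\mathsf{RT})$ is undecidable, even for automata with five registers, no disequality tests and no tests on inputs.*

*Proof.* We reduce from the halting problem of deterministic two-counter machines started with empty counters. The specification has registers $\mathit{top}_1,\mathit{top}_2,x,y,z$. The register $z$ is never assigned, so it contains $d_0$. Each instruction takes one round, whose data we denote by $i_1o_1i_2o_2i_3o_3$.

*Increment of counter $j$.* The automaton tests $\mathit{top}_j^=$ on $o_1$ and stores $i_2$ in $\mathit{top}_j$. We call $(i_2,o_1)$ a *record*. The automaton may choose to memorise it in $(x,y)$.

*Test and decrement of counter $j$.* The automaton tests $\mathit{top}_j^=$ on $o_1$, whose label is $\mathsf{zero}$ or $\mathsf{pos}$.

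- On $\mathsf{zero}$, it also tests $z^=$ and follows the zero branch.
- On $\mathsf{pos}$, it stores $o_2$ in $\mathit{top}_j$. If it has memorised a record, it may choose to *verify* $(o_1,o_2)$, by testing $x^=$ on $o_1$ and $y^=$ on $o_2$. The label of $i_3$ is $\mathsf{go}$ or $\mathsf{check}$. On $\mathsf{go}$, it follows the nonzero branch. On $\mathsf{check}$, it enters an accepting sink if it has verified the pair, and blocks otherwise.

The halting instruction also leads to the sink. Runs that avoid the sink are rejecting.

Suppose that the machine halts in $p$ steps. A transducer with $p+1$ registers keeps $d_0$ and the input $i_2$ of each increment. It maintains each counter as a stack of these data above $d_0$, and answers truthfully. Every pair $(o_1,o_2)$ it outputs in a $\mathsf{pos}$ round is a record. If some such round is checked, then a run that memorised the record of the first checked round accepts. Otherwise the halting instruction is reached.

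Suppose that the machine does not halt, and consider any transducer. Give it pairwise distinct inputs other than $d_0$, and check a $\mathsf{pos}$ round exactly when $(o_1,o_2)$ is not a record. A check then blocks all runs. Until a check occurs, give $d_0$ height $0$, and for each record $(e,e')$ give $e$ the height of $e'$ plus one. This is well defined, because a datum is the first component of at most one record, and $d_0$ of none. By induction, every surviving run follows the computation of the machine, with the height of $\mathit{top}_j$ equal to counter $j$. So no run reaches the sink. ∎

These automata store output data, so they are not test-free.

### 3.2. Restricting Equality Tests Instead

The next theorem concerns the condition of Proposition 1.2(2) with the two kinds of literals exchanged.

**Theorem 3.2.** *For every $k\ge1$, realisability in $\mathsf{RT}[k]$ is undecidable for NRA in which a single register occurs in literals $x^=$, and all runs on a word agree on its content at all times.*

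*Proof.* Universality of NRA is undecidable on finite words [NSV04], and hence on infinite words, by using an end marker. Let $A$ be an NRA over $\Sigma$. We may assume that its tests are conjunctions of literals.

We build a specification $B$ that ignores outputs and has one more input label $\circ$. A *group* is a main letter $(\sigma,d)$ with $\sigma\in\Sigma$, followed by a finite list $(\circ,e_1)\cdots(\circ,e_p)$. Every run of $B$ stores each main datum in a register $y$. The automaton guesses one of three reasons to accept.

1. The input is not an infinite sequence of groups.
2. Some list element satisfies $y^=$.
3. There is an accepting simulation of $A$ on the main letters, in which each literal $x^=$ is replaced by the test $x^{\neq}$ on all elements of the list of that group.

In case 3, $B$ has two copies of each register of $A$, so that the content preceding an assignment stays available during the list. Only $y$ is tested for equality.

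If $A$ is universal and cases 1 and 2 fail, then an accepting run of $A$ on the main letters yields case 3. So every transducer realises $B$.

If $A$ rejects $(\sigma_1,d_1)(\sigma_2,d_2)\cdots$, let the $i$-th list enumerate $\{d_0,\dots,d_{i-1}\}\setminus\{d_i\}$. Cases 1 and 2 fail, and the simulation is exact. So $B$ rejects this input with every output. ∎

## 4. Narrow Counterexamples

Fix $B\in\mathsf{NRA}_m$ with $n$ states and a set $R$ of $r\ge1$ registers, and a data word $w=(\sigma_1,d_1)(\sigma_2,d_2)\cdots$. The *cut* $t\ge0$ is the boundary between positions $t$ and $t+1$.

A *filter* is a sequence $K=(K_t)_{t\ge1}$ of subsets of $\mathcal D$. It lists the data allowed to cross each cut. Filters are ordered by pointwise inclusion. The word $w/K$ is obtained by renaming a datum afresh whenever it is not allowed to cross. Formally, fix an injection $\iota:\mathcal D\times\mathbb N\to\mathcal D$ with $\iota(d_0,0)=d_0$, and let

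$$\nu_t(d)=|\{s : 1\le s\le t,\ d\notin K_s\}|.$$

The $i$-th letter of $w/K$ is $\big(\sigma_i,\iota(d_i,\nu_{i-1}(d_i))\big)$.

**Theorem 4.1 (Narrowing).** *Let $A$ be any NRA with $k\geq 1$ registers, and put*

$$h=k+m(4r+1),\qquad N=k+h+m(2r+1)\,n^3(h+1)^{2r}.$$

*If $w\in L(A)\setminus L(B)$, then $w/K\in L(A)\setminus L(B)$ for some filter $K$ with $|K_t|\le N$ for all $t$.*

We first obtain the bound $h$ at infinitely many cuts, and then the bound $N$ at the cuts in between. Both steps use the following fact.

**Fact 4.2.** *A finite directed graph with out-degrees at most $g$ and more than $m(2g+1)$ vertices has $m+1$ vertices with no edge between any two of them.*

Indeed, ignoring loops and directions, every nonempty subgraph has a vertex of degree at most $2g$. So the graph is $(2g+1)$-colourable.

### 4.1. Runs That Forget

It is convenient to keep $w$ fixed and let the filter act on the registers. In a *$K$-run*, a register may contain a symbol $\dagger$, for which $x^{\neq}$ is always true and $x^=$ is always false.

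The data in the registers just after the $t$-th transition are *held at $t$*. Each register containing a datum $d\notin K_t$ is then overwritten with $\dagger$. We say that it undergoes the *erasure* $(t,d)$. The *configuration at $t$* is taken after these erasures. The run *uses* the erasure $(t,d)$ if some register undergoes it and is later $\neq$-tested before being assigned again.

Changing each $K_t$ only on data that a $K$-run does not hold at $t$ affects neither the run nor its configurations.

**Lemma 4.3.**

1. For every register automaton, the runs on $w/K$ are exactly the $K$-runs on $w$.
2. Let $K'\subseteq K$. A $K'$-run that uses no erasure $(t,d)$ with $d\in K_t$ is also a $K$-run.
3. $B$ has no accepting $K$-runs $\rho_0,\dots,\rho_m$ such that each $\rho_a$ uses an erasure $(t,d)$ for which no $\rho_b$ with $b\ne a$ holds $d$ at $t$.

*Proof.* (1) Execute the same transitions in both semantics. The following invariant shows that all literals receive the same truth values.

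- A register containing $d$ in the configuration at $t$ of the $K$-run contains $\iota(d,\nu_t(d))$ in the run on $w/K$.
- A register that underwent $(s,d)$ and has not been assigned since contains $\iota(d,\nu_{s-1}(d))$ in the run on $w/K$. This datum does not occur after position $s$.

(2) Execute the transitions under both filters. If the contents of a register $x$ differ, then under $K'$ it underwent an erasure $(t,d)$ with $d\in K_t$ and has not been assigned since. It contains $\dagger$ under $K'$, and $d$ or $\dagger$ under $K$. By assumption, the current test can mention it only as $x^=$, which is false under $K'$. Tests are monotone in their literals, so the test also holds under $K$.

(3) On $w/K$, the run $\rho_a$ $\neq$-tests, after position $t$, a register containing $\iota(d,\nu_{t-1}(d))$. By the invariant, no other $\rho_b$ has this datum in store after its $t$-th transition. The datum never occurs again, so none acquires it. The $m+1$ runs would therefore be distinct and independent. ∎

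A *$K$-piece* from $s$ to $t$ is defined like a $K$-run, but on the positions $s+1,\dots,t$ and from an arbitrary configuration. Its *summary* consists of its configurations at $s$ and at $t$, and the largest priority of the states it enters. Replacing pieces of a run by pieces with the same summaries preserves acceptance, even when infinitely many consecutive pieces are replaced.

### 4.2. Plans

To apply Lemma 4.3(3), we need several runs for one filter. We obtain them from runs whose erasures can be postponed at will.

Let $K$ be a filter, $I$ an infinite set of positive cuts, and $H=(H_t)_{t\in I}$ a family of sets $H_t\subseteq K_t$. For $J\subseteq I$, let $K[H,J]$ be the filter equal to $H$ on $J$ and to $K$ elsewhere.

A *plan for $(K,H)$* on an infinite set $J\subseteq I$ consists of:

- a sequence $e_1e_2\cdots$ over a finite set $E$ of *kinds*;
- for each $t\in J$, an *initial leg* $\lambda(t)$ from $0$ to $t$;
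- for each $e\in E$ and $s<t$ in $J$, a *leg* $\lambda_e(s,t)$ from $s$ to $t$.

Every leg ending at $t$ is a $K[H,\{t\}]$-piece. We require that for every infinite $J'=\{t_1<t_2<\cdots\}\subseteq J$, the legs

$$\lambda(t_1)\,\lambda_{e_1}(t_1,t_2)\,\lambda_{e_2}(t_2,t_3)\cdots$$

have matching configurations and form an accepting $K[H,J']$-run of $B$.

A leg ending at $t$ *drops* the data of $K_t\setminus H_t$ that it holds at $t$. A plan on $J$ restricts to a plan on every infinite subset of $J$.

**Lemma 4.4.** *Suppose that the sets $H_t$ have bounded size, and that $B$ has an accepting $K[H,J]$-run for every infinite $J\subseteq I$. Then there is a plan for $(K,H)$ on some infinite subset of $I$.*

*Proof.* Enumerate each $H_t$. Encode a configuration at $t$ with contents in $H_t\cup\{\dagger\}$ by replacing each datum with its index. Encoded summaries then range over a finite set.

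Colour $t\in I$ by the set of encoded summaries of the $K[H,\{t\}]$-pieces from $0$ to $t$ that start in the initial configuration. Colour a pair $s<t$ by the set of encoded summaries of the $K[H,\{t\}]$-pieces from $s$ to $t$ that start with contents in $H_s\cup\{\dagger\}$. By Ramsey's theorem, both colourings are constant on some infinite $J$.

Cut an accepting $K[H,J]$-run at the elements of $J$, and let $e_0,e_1,\dots$ be the encoded summaries of its pieces. By homogeneity, we can choose every $\lambda(t)$ with encoded summary $e_0$, and every $\lambda_e(s,t)$ with encoded summary $e$, for $e\in E=\{e_1,e_2,\dots\}$. Each required concatenation has the same sequence of encoded summaries as the original run. It is therefore an accepting run. ∎

**Lemma 4.5 (Interleaving).** *Suppose that $B$ has no accepting $K$-run. Let $P^1,\dots,P^\ell$ be plans for $(K,H^1),\dots,(K,H^\ell)$ on the same set $J$. Suppose that for each $t\in J$ there are pairwise disjoint sets $C^1_t,\dots,C^\ell_t$ such that*

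> $(*)$ *$C^b_t$ contains every datum that $P^b$ drops at $t$ in its initial leg, or in two legs with different starting cuts.*

*Then $\ell\le m(4r+1)$.*

*Proof.* Suppose that $\ell>m(4r+1)$. For each plan, choose a kind that occurs infinitely often in its sequence. Call the legs of this kind, together with the initial legs, *waiting legs*. We will let $m+1$ plans advance in turn, while the others wait.

*Step 1: conflicts inside the sets $C^b_u$.* Consider a waiting leg of $P^a$ from $s$ to $t$, and $u\in J$ with $s<u<t$. The data it holds at $u$ meet $C^b_u$ for at most $r$ indices $b$. By Ramsey's theorem, shrink $J$ so that this set of indices depends only on $a$ and on whether $s=0$. Let $X(a)$ be the union of the two resulting sets, so that $|X(a)|\le2r$. By Fact 4.2, we can select $m+1$ plans such that $b\notin X(a)$ for all distinct selected $a,b$.

*Step 2: conflicts outside these sets.* Let $s<u<t$ be in $J\cup\{0\}$. Say that $(s,u,t)$ *forbids* $s'\in J\setminus\{s\}$ if, for some $b$ and some $d\notin C^b_u$, a waiting leg from $s$ to $t$ holds $d$ at $u$, and a leg of $P^b$ from $s'$ to $u$ drops $d$. By $(*)$, the data $b,d,u$ determine $s'$. So a triple forbids at most $r\ell^2$ cuts.

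Call a four-element subset of $J$ *bad* if it contains $\{s,u,t,s'\}\setminus\{0\}$ for some $(s,u,t)$ that forbids $s'$. Among any $p$ elements of $J$ there are only $O(p^3)$ bad subsets. This includes the case $s=0$, where there are $O(p^2)$ triples and one free element. Hence no infinite set has all its four-element subsets bad. By Ramsey's theorem, we can shrink $J$ so that none is bad. Then no triple forbids an element of $J$.

*Step 3: the schedule.* Hand out the elements of $J$, in increasing order, to the selected plans in cyclic turns. In its turn, a plan receives at least one element. It continues until the leg starting at the last element received is a waiting leg. Every turn is finite. This partitions $J$ into infinite sets $J_a$. Let $\rho_a$ be the accepting $K[H^a,J_a]$-run given by $P^a$.

We claim that if $\rho_b$ drops $d$ at $u\in J_b$, then no other $\rho_a$ holds $d$ at $u$. Suppose that one does. The cut $u$ lies strictly inside a waiting leg of $\rho_a$, say from $s$ to $t$. If $d\in C^b_u$, then $b\in X(a)$, contrary to Step 1. Otherwise, by $(*)$, the leg of $\rho_b$ ending at $u$ is not initial. It starts at some $s'\in J_b$, so $s'\ne s$. Then $(s,u,t)$ forbids $s'$, contrary to Step 2.

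*Step 4: a common filter.* Obtain $K^*$ from $K$ by removing, at each $u\in J_b$, the data that $\rho_b$ drops at $u$. At every cut, $K^*$ agrees with $K[H^a,J_a]$ on the data held by $\rho_a$. On $J_a$ this holds by the definition of dropping, and on $J\setminus J_a$ by the claim. So every $\rho_a$ is an accepting $K^*$-run.

There is no accepting $K$-run. By Lemma 4.3(2), each $\rho_a$ therefore uses an erasure $(u,d)$ with $d\in K_u\setminus K^*_u$. Some $\rho_b$ drops $d$ at $u$, and $\rho_a$ holds $d$ at $u$. By the claim, $b=a$ and no other run holds $d$ at $u$. This contradicts Lemma 4.3(3). ∎

### 4.3. Proof of the Narrowing Theorem

Let $w\in L(A)\setminus L(B)$. Fix an accepting run of $A$ on $w$, and let $F_t$ be the set of data it holds at $t$, so that $|F_t|\le k$. Call a filter $K$ *good* if $F\subseteq K$ and $B$ has no accepting $K$-run. By Lemma 4.3(1), every good filter satisfies $w/K\in L(A)\setminus L(B)$. The constant filter $\mathcal D$ is good.

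**Lemma 4.6.** *Some good filter $K$ has $\liminf_t|K_t|<\infty$.*

*Proof.* Suppose not, and let $K$ be the constant filter $\mathcal D$. We construct plans $P^1,P^2,\dots$ on a decreasing sequence of infinite sets. Start with $H^1=F$ on all positive cuts.

Assume that $H^b$ is defined on the current set, contains $F$ there, and has bounded size. For infinite $J$, the filter $K[H^b,J]$ is not good, so it admits an accepting run of $B$. Lemma 4.4 gives a plan $P^b$ on an infinite subset $J$ of the current set, with a finite set $E$ of kinds.

For $s<t$ in $J$, let $g_{s,t}$ be the partial map on $E\times R$ that sends $(e,x)$ to the datum that $\lambda_e(s,t)$ drops from register $x$, if there is one. Colour each triple $s<s'<t$ by

$$\{(\alpha,\alpha') : g_{s,t}(\alpha)\text{ and }g_{s',t}(\alpha')\text{ are defined and equal}\}.$$

Shrink $J$ to an infinite homogeneous set, and let $s_0=\min J$. If $g_{s,t}(\alpha)=g_{s',t}(\alpha')$ with $s<s'$, then also $g_{s_0,t}(\alpha)=g_{s',t}(\alpha')$. Thus a datum dropped at $t$ from two different cuts of $J$ is also dropped at $t$ from $s_0$.

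Let $C^b_t$ consist of the data dropped at $t$ by legs starting at $0$ or at $s_0$. These sets satisfy $(*)$, also after further shrinking of $J$. They have size at most $r(|E|+1)$ and are disjoint from $H^b_t$. Put $H^{b+1}_t=H^b_t\cup C^b_t$ for $t\in J$, and continue.

The sets $C^1_t,C^2_t,\dots$ are pairwise disjoint. After $m(4r+1)+1$ steps, this contradicts Lemma 4.5. ∎

**Lemma 4.7.** *Some good filter $K$ has $|K_t|\le h$ for infinitely many $t$.*

*Proof.* Choose a good $K$ that minimises $\ell=\liminf_t|K_t\setminus F_t|$. This number is finite by Lemma 4.6. On the infinite set $I$ of cuts where $|K_t\setminus F_t|=\ell$, write $K_t\setminus F_t=\{c^1_t,\dots,c^\ell_t\}$, and let $H^b_t=K_t\setminus\{c^b_t\}$.

By minimality, $B$ has an accepting $K[H^b,J]$-run for every $b$ and every infinite $J\subseteq I$. Applying Lemma 4.4 successively gives $\ell$ plans on a common infinite set. The $b$-th plan can drop only $c^b_t$ at $t$. Lemma 4.5, with $C^b_t=\{c^b_t\}$, gives $\ell\le m(4r+1)$. ∎

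*Proof of Theorem 4.1.* Take $K$ from Lemma 4.7, and let $I$ be the set of cuts with $|K_t|\le h$. A *variant* of $K$ is a filter that agrees with $K$ on $I$.

Fix consecutive elements $s<t$ of $I\cup\{0\}$. A summary is *useful* if it is the summary of the piece from $s$ to $t$ of an accepting $K'$-run of $B$, for some variant $K'$. There are at most $n^3(h+1)^{2r}$ useful summaries. For a family $\kappa=(\kappa_u)_{s<u<t}$ of sets of data, a *$\kappa$-piece* is a piece from $s$ to $t$ that applies $\kappa_u$ at each $u$ and $K_t$ at $t$. Let $U(\kappa)$ be the set of useful summaries of $\kappa$-pieces.

Put $\kappa^0_u=F_u\cup(K_u\cap\{d_0,\dots,d_u\})$. Runs hold only data that have already occurred, so $U(\kappa^0)$ is the set of useful summaries of $K$-pieces. Choose an inclusion-minimal $\kappa$ such that

$$F_u\subseteq\kappa_u\subseteq\kappa^0_u\ \text{ for all }u,\qquad U(\kappa)\subseteq U(\kappa^0).$$

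Doing this in every interval gives a variant $K^\flat\supseteq F$. It is good. Indeed, all pieces of an accepting $K^\flat$-run would have useful summaries. Replacing them by $K$-pieces with the same summaries would give an accepting $K$-run.

It remains to bound $|\kappa_u|$. Let $Y=\kappa_u\setminus(F_u\cup K_t)$, and let $d\in Y$. By minimality, removing $d$ from $\kappa_u$ allows a piece $\pi_d$ whose summary is useful and not in $U(\kappa^0)$, hence not in $U(\kappa)$.

The piece $\pi_d$ uses the erasure $(u,d)$. Otherwise, as in the proof of Lemma 4.3(2), its transitions would form a $\kappa$-piece whose contents differ only by $d$ in place of $\dagger$. Since $d\notin K_t$, this $\kappa$-piece would have the same summary.

Suppose that $|Y|>m(2r+1)n^3(h+1)^{2r}$. Then more than $m(2r+1)$ elements $d\in Y$ have pieces $\pi_d$ with the same summary. Draw an edge $d\to d'$ between them when $\pi_d$ holds $d'$ at $u$. By Fact 4.2, there is a set $Y'$ of $m+1$ of these elements with no edge between any two.

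Remove all of $Y'$ from $\kappa_u$, obtaining $\kappa'$. Each $\pi_d$ with $d\in Y'$ is a $\kappa'$-piece. Take a variant and an accepting run witnessing that the common summary is useful. Substitute $\kappa'$ in the variant, and each $\pi_d$ in the run. This gives $m+1$ accepting runs for a single filter. The one containing $\pi_d$ uses $(u,d)$, and no other holds $d$ at $u$. This contradicts Lemma 4.3(3).

Hence $|\kappa_u|\le k+h+|Y|\le N$, and $K^\flat$ is the required filter. ∎

## 5. Bounded Synthesis

### 5.1. Abstract Actions

We recall the abstraction of [EFR21]. Let $R_k=\{1,\dots,k\}$. An *input action* consists of an input label and the subset of $R_k$ whose registers contain the input datum, called its test. An *output action* consists of an output label, the subset of $R_k$ in which that datum is stored, and the register that is then output.

For an alternating sequence $\bar a$ of actions, $\mathsf{Comp}(\bar a)$ is the set of data words on which these actions can be executed, starting with $d_0$ in all registers. For $w\in\mathsf{Comp}(\bar a)$, the word $w\otimes\bar a$ has the data of $w$ and the labels $\bar a$. Put

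$$W_{S,k}=\{\bar a:\mathsf{Comp}(\bar a)\subseteq S\}.$$

**Theorem 5.1** ([EFR21, Theorem 4.1 and Lemma 4.2]). *A specification $S$ is realisable in $\mathsf{RT}[k]$ if and only if $W_{S,k}$ is realisable by a finite transducer without registers. Moreover, the language $L_k=\{w\otimes\bar a: w\in\mathsf{Comp}(\bar a)\}$ is recognised by an NRA with $k$ registers and $2^k+1$ states, which executes the actions on its own registers.*

### 5.2. The Case of Bounded Disequality Ambiguity

The words provided by Theorem 4.1 can be written over a finite alphabet. Take *slots* $0,\dots,N$ that initially contain distinct data, with $d_0$ in slot $0$. A *code* is an infinite word over $\Sigma\times\{0,\dots,N\}\times\{\mathsf{old},\mathsf{new}\}$. The letter $(\sigma,j,\mathsf{old})$ emits $\sigma$ with the content of slot $j$. The letter $(\sigma,j,\mathsf{new})$ does the same after overwriting slot $j$ with a datum that has never been in a slot.

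A code determines all equalities among $d_0$ and the emitted data. It therefore determines acceptance by any register automaton.

**Lemma 5.2.** *For $A$, $B$ and $N$ as in Theorem 4.1, the language $\mathsf{lab}(L(A)\setminus L(B))$ is recognised by a nondeterministic Büchi automaton. It can be constructed in time polynomial in $|A|(N+2)^k$ and exponential in $|B|(N+2)^r$.*

*Proof.* If $|K_t|\le N$ for all $t$, then $w/K$ has a code. Indeed, count $d_0$ as occurring at position $0$. At most $N$ data of $w/K$ occur on both sides of any cut. So each new datum can be put in a slot whose content will not occur again.

A register automaton is simulated on codes by a finite parity automaton. For each register, it records the slot having the same content, or $\dagger$ if there is none. On $(\sigma,j,\mathsf{new})$, it first redirects to $\dagger$ the registers that point to $j$. On either letter with slot $j$, the literal $x^=$ holds exactly when $x$ points to $j$.

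Let $A_N$ and $B_N$ be the automata obtained in this way. By Theorem 4.1, $\mathsf{lab}(L(A)\setminus L(B))$ is the projection of $L(A_N)\setminus L(B_N)$ on $\Sigma$. Complementing $B_N$ costs one exponential [Pit07]. Intersection and projection are polynomial. ∎

**Theorem 5.3.** *Let $S$ be a positive Boolean combination of automata in $\mathsf{URA}$ and $\mathsf{NRA}_m$. Then $W_{S,k}$ is effectively ω-regular. Realisability of $S$ in $\mathsf{RT}[k]$ is decidable in 3ExpTime, with $k$ in unary and $m$ in binary.*

*Proof.* Put $S$ in conjunctive normal form. There are at most exponentially many clauses, each of the form

$$U_1\cup\dots\cup U_p\cup B_1\cup\dots\cup B_q,$$

with $U_i\in\mathsf{URA}$ and $B_j\in\mathsf{NRA}_m$. Let these automata read actions, by looking only at the label that an action contains. This preserves disequality ambiguity.

For a clause $C$, let $A_C$ be an NRA for the intersection of $L_k$ with the complements of the $U_i$. It has exponential size and polynomially many registers. Let $B_C\in\mathsf{NRA}_{qm}$ recognise the union of the $B_j$, which is empty if $q=0$. It has polynomially many states and registers. For every alternating sequence $\bar a$,

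$$\bar a\notin W_{S,k}\iff \bar a\in\bigcup_C\mathsf{lab}\big(L(A_C)\setminus L(B_C)\big).$$

For each pair $A_C,B_C$, the number $N$ is at most exponential in the input size. Lemma 5.2 thus gives a Büchi automaton of doubly exponential size for the right-hand side.

Determinising and complementing it gives a parity automaton for $W_{S,k}$, with triply exponentially many states and doubly exponentially many priorities [Pit07]. Realisability by a finite transducer amounts to winning the parity game on this automaton [BL69]. A game with $v$ vertices and $c$ priorities is solved in time $v^{O(c)}$, which is triply exponential here. Theorem 5.1 concludes the proof. ∎

A finite-memory winning strategy in this game, read as a transducer with $k$ registers, realises $S$.

### 5.3. The Case of $\mathsf{NRA}_0$ Specifications

With equality tests only, we retain the complexity bound that [EFR21] gives for test-free automata.

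**Theorem 5.4.** *$\mathrm{Real}(\mathsf{NRA}_0,\mathsf{RT}[k])$ is in 2ExpTime, with $k$ in unary.*

*Proof.* Let $S=L(B)$ with $B\in\mathsf{NRA}_0$, so that no accepting run of $B$ $\neq$-tests a register. Call a word of $\mathsf{Comp}(\bar a)$ *generic* if every input with an empty test carries a datum different from $d_0$ and from all earlier data. All generic words of $\mathsf{Comp}(\bar a)$ have the same equalities.

Let $w\in\mathsf{Comp}(\bar a)$, and let $F$ list the data held by the run of the automaton for $L_k$ on $w\otimes\bar a$. Then $w/F$ is a generic word of $\mathsf{Comp}(\bar a)$. If $B$ accepts $w/F$, then it accepts $w$, by Lemma 4.3(1) and (2). Therefore $\bar a\in W_{S,k}$ if and only if $\mathsf{Comp}(\bar a)$ is empty or $B$ accepts its generic words.

A deterministic machine of exponential size translates $\bar a$ into a code of these words. It maintains a map from $R_k$ to $k+1$ slots. For an empty test, it renews a slot to which no register points. A nonempty test must be exactly the set of registers pointing to some slot. If it is not, the machine reports that $\mathsf{Comp}(\bar a)$ is empty.

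Composing this machine with the simulation of $B$ on codes gives a nondeterministic parity automaton of exponential size for $W_{S,k}$. Determinising it and solving the game take doubly exponential time. ∎

### 5.4. Hardness

**Theorem 5.5.** *For every fixed $k\ge1$, $\mathrm{Real}(\mathsf{NRA}_1,\mathsf{RT}[k])$ is 3ExpTime-hard.*

*Proof.* The class 3ExpTime equals alternating doubly exponential space [CKS81]. Fix such a machine $M$, with two transitions from each non-halting configuration and with all branches finite. Given an input $v$, choose $n$ polynomial in $|v|$ such that, for

$$\ell=2^n\cdot2^{2^n},$$

the input and all computations fit in $\ell-3$ cells.

*A game on labels.* Write a configuration as $\#$ followed by $\ell-3$ cells. The head cell also carries the state and a bit that selects the next transition. Halting configurations repeat, up to that bit.

In each round $i\ge1$, the environment chooses a bit $c_i$, and then the system chooses a symbol $\gamma_i$. The play is *correct* if the following conditions hold.

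1. The word $\gamma_1\gamma_2\cdots$ starts with $\#$, the initial tape contents with the head, and blanks up to the next $\#$, if there is one. The rejecting state never appears. If $\gamma_i$ carries a universal state, its bit is $c_i$.
2. In every factor of $\gamma_1\gamma_2\cdots$ of length $\ell$, the last symbol is the successor of the second symbol, as determined by the first three, up to the choice of its bit. If the factor starts with $\#$, its next $\#$ is its last symbol but one.

These conditions say that the play spells a non-rejecting branch whose universal choices are made by the environment. So $M$ accepts $v$ if and only if the system can force correctness, and finite memory then suffices. Condition 1 is checked by a deterministic safety automaton of polynomial size. Condition 2 says that every factor of length $\ell$ is accepted by a fixed finite automaton $V$.

*Measuring factors.* Add a round $0$, whose labels are ignored, and a further bit $\beta_i$ in each round $i\ge0$. Let $Z$ be the concatenation of the binary representations of $0,1,\dots,2^{2^n}-1$, each a block of $2^n$ bits with the least significant bit first. Then $|Z|=\ell$.

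Let $G$ be the set of pairs of a play and a sequence $\beta$ such that condition 1 holds and, if $\beta=0^s1Z^\omega$ for some $s\ge0$, then $V$ accepts $\gamma_{s+1}\cdots\gamma_{s+\ell}$. A play is correct if and only if it belongs to $G$ together with every $\beta$.

The language $G$ is recognised by a nondeterministic Büchi automaton $\mathcal G$ of polynomial size with $2n$ Boolean variables, initially $0$. Each transition tests some variables against constants and sets some to constants. While checking condition 1, $\mathcal G$ guesses and verifies one of the following, where blocks are counted from just after the first $1$ of $\beta$:

- $\beta=0^\omega$, or the first block is not zero;
- some block is not the successor of the preceding one modulo $2^{2^n}$;
- there is an all-ones block, and $V$ accepts the symbols from the start of the first block to the end of the first all-ones block.

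One $n$-bit counter locates the block boundaries. For the second item, $\mathcal G$ guesses a bit, remembers whether all earlier bits of its block are $1$, and uses another counter to move $2^n$ rounds ahead. Incrementing a counter requires only $n+1$ cases, so the size is polynomial. One of the first two items holds exactly when $\beta$ is not of the form $0^s1Z^\omega$.

*The specification.* We build an NRA $B$ that ignores output data. It stores the first two input data $a,b$ in registers $y_0,y_1$. After that, each round has $k+6$ inputs, each followed by an output. The labels of the first input and the first output of round $i$ are $c_i$ and $\gamma_i$. The input data of the round are used as follows.

- The first $k+1$ are stored in registers $z_1,\dots,z_{k+1}$.
- The next one is the *probe*. We set $\beta_i=1$ if it equals the content of some $z_j$, and $\beta_i=0$ otherwise.
- The last four are expected to be $a,b,a,b$.

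One branch of $B$ accepts if an expected datum is ever wrong, by testing $y_0^{\neq}$ or $y_1^{\neq}$.

The other branch simulates $\mathcal G$. It has one register per variable, initialised with $a$, where $a$ represents $0$ and $b$ represents $1$. After the probe, it chooses a transition of $\mathcal G$. It checks the variables by equality tests on the first pair $a,b$, and assigns them on the second pair. If all expected data are supplied, every accepting run of $\mathcal G$ gives an accepting run of $B$. The converse holds if moreover $a\ne b$.

Only $y_0,y_1,z_1,\dots,z_{k+1}$ are $\neq$-tested. We let all runs, in both branches, assign these registers at the same positions. By Proposition 1.2(2), $B\in\mathsf{NRA}_1$. Its size is polynomial.

*Correctness.* If $M$ accepts $v$, a transducer that ignores data and plays a finite-memory winning strategy realises $B$.

Conversely, let $T\in\mathsf{RT}[k]$ realise $B$. Given $c_1c_2\cdots$ and $\beta$, feed $T$ as follows. Fix all other input labels. Use distinct $a,b$ other than $d_0$, and supply them whenever they are expected. Use fresh data for the first $k+1$ inputs of each round. If $\beta_i=0$, use a fresh probe. If $\beta_i=1$, use one of those $k+1$ data that is currently in no register of $T$. There is one, since $T$ has at most $k$ registers.

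Every input other than $a$ and $b$ thus differs from all register contents of $T$. By induction, the state of $T$, its output labels, and the sets of its registers containing $a$ and $b$ do not depend on $\beta$. So $T$ defines a strategy in the game on labels. Each play of this strategy belongs to $G$ together with every $\beta$, and is therefore correct. Hence $M$ accepts $v$. ∎

Theorems 5.3, 5.4 and 5.5 together prove the main theorem.

## Conclusion

Bounded synthesis from nondeterministic register automata is decidable with unrestricted equality tests, provided that the disequality ambiguity is bounded. Such specifications can be combined with universal ones by unions and intersections, and the resulting problem is 3ExpTime-complete. The bound on the registers of the transducer cannot be dropped, and the restriction cannot be moved from disequality tests to equality tests.

The automata in the lower bound have many accepting runs, so the exact complexity for unambiguous specifications is not settled here. Our proofs also rely on renaming a datum afresh in a suffix, and on runs holding only data that have already occurred. Ordered data and automata that guess data would need further arguments.

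## References

- **[BC21]** C. Barloy, L. Clemente. Bidimensional linear recursive sequences and universality of unambiguous register automata. STACS 2021.
- **[BHLM14]** B. Bollig, P. Habermehl, M. Leucker, B. Monmege. A robust class of data languages and an application to learning. *LMCS* 10(4), 2014.
- **[BKM21]** M. Bojańczyk, B. Klin, J. Moerman. Orbit-finite-dimensional vector spaces and weighted register automata. LICS 2021.
- **[BL69]** J. R. Büchi, L. H. Landweber. Solving sequential conditions by finite-state strategies. *Trans. AMS* 138, 1969.
- **[Büc62]** J. R. Büchi. On a decision method in restricted second order arithmetic. *Logic, Methodology and Philosophy of Science*, 1962.
- **[CKS81]** A. K. Chandra, D. Kozen, L. J. Stockmeyer. Alternation. *J. ACM* 28(1), 1981.
- **[DFR26]** N. Dauvier, E. Filiot, P.-A. Reynier. Register-bounded synthesis from constraint LTL. CSL 2026.
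- **[EFK21]** L. Exibard, E. Filiot, A. Khalimov. Church synthesis on register automata over linearly ordered data domains. STACS 2021.
- **[EFK22]** L. Exibard, E. Filiot, A. Khalimov. A generic solution to register-bounded synthesis with an application to discrete orders. ICALP 2022.
- **[EFR21]** L. Exibard, E. Filiot, P.-A. Reynier. Synthesis of data word transducers. *LMCS* 17(1), 22:1–22:25, 2021.
- **[FMU23]** F. Frank, S. Milius, H. Urbat. Positive data languages. MFCS 2023.
- **[KF94]** M. Kaminski, N. Francez. Finite-memory automata. *Theor. Comput. Sci.* 134(2), 1994.
- **[KK19]** A. Khalimov, O. Kupferman. Register-bounded synthesis. CONCUR 2019.
- **[KMB18]** A. Khalimov, B. Maderbacher, R. Bloem. Bounded synthesis of register transducers. ATVA 2018.
- **[LLPP26]** S. Lasota, M. Lehaut, J. Parreaux, R. Piórkowski. One-clock synthesis problems. arXiv:2601.04902, 2026.
- **[MQ19]** A. Mottet, K. Quaas. The containment problem for unambiguous register automata. STACS 2019.
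- **[NSV04]** F. Neven, T. Schwentick, V. Vianu. Finite state machines for strings over infinite alphabets. *ACM Trans. Comput. Logic* 5(3), 2004.
- **[Pit07]** N. Piterman. From nondeterministic Büchi and Streett automata to deterministic parity automata. *LMCS* 3(3), 2007.
- **[Rei84]** J. H. Reif. The complexity of two-player games of incomplete information. *J. Comput. Syst. Sci.* 29(2), 1984.
- **[Sto74]** L. J. Stockmeyer. *The complexity of decision problems in automata theory and logic.* PhD thesis, MIT, 1974.
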